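# Uniform Convergence of the Metric Distribution Function on Closed Riemannian Manifolds: A Threshold at Codimension Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric distribution function (MDF) determines every probability measure on a closed Riemannian manifold. We ask whether its empirical version always converges uniformly there. On a closed connected smooth manifold of dimension $m\ge2$, we prove the Donsker property whenever balls of radius $\rho$ have mass $O(\rho^s)$, uniformly in the center, for some $s>m-2$. The measure may charge geodesic spheres, and the balls need not form a VC class. The exponent is sharp. Every such manifold with $m\ge3$ carries a smooth metric and a measure with $s=m-2$ for which the uniform error equals one at every sample size. These metrics are exceptional: for a residual set of smooth metrics, the Glivenko–Cantelli property holds for all probability measures at once. We also give the consequences for a Kolmogorov–Smirnov type homogeneity test.

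## 1 Introduction

Directions, shapes, subspaces and locations on anatomical surfaces are all observations on Riemannian manifolds. For such data, Wang et al. (2024) replace the distribution function by the metric distribution function (MDF), which records the mass of the ball centered at one point and passing through another. They describe inference as a closed loop with two supports. A correspondence theorem recovers the measure from the MDF, and a Glivenko–Cantelli theorem recovers the MDF from its empirical version (EMDF).

For the classical distribution function, both theorems hold for every measure. For the MDF they rest on different hypotheses. Riemannian manifolds are a main example for the correspondence theorem, but general manifolds are absent from the examples in which uniform convergence holds for every measure. This leaves a basic question: *does the loop close on every closed Riemannian manifold?*

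Two kinds of sufficient conditions are known. The first restricts the distances $d(u,X)$. If no sphere has positive mass, uniform consistency follows by compactness (Billingsley and Topsøe, 1967). Donsker theorems have been proved when these distances have bounded densities (Wang et al., 2024, Corollary 4; Dubey et al., 2024), or under an assumed bracketing bound (Chen and Dubey, 2024). The second kind restricts the class of balls. For a real analytic metric the distance is subanalytic (Tamm, 1981), so the balls form a VC class (van den Dries, 1998). Balls in planar and minor-free graphs also have bounded VC dimension (Chepoi et al., 2007; Bousquet and Thomassé, 2015).

In the negative direction, uniform convergence over balls can fail in Banach spaces (Topsøe et al., 1976), and translates of a convex body in $\mathbb R^3$ can have infinite VC dimension (Naszódi and Taschuk, 2010).

We show that the answer is yes on surfaces and no in every dimension $m\ge3$, and we locate the obstruction. For an arbitrary smooth metric, it lies in mass on sets of codimension two. Measures of higher dimension have the full Donsker property, whereas at codimension two even consistency can fail. For a generic smooth metric, consistency holds for every measure. None of these results needs a condition on curvature, radii or cut loci.

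Section 2 fixes the setting, and Section 3 states the main results. Section 4 applies them to homogeneity testing, and Section 5 concludes. All proofs are in the Supplementary Material that follows Section 5.

## 2 MDF and EMDF on Riemannian manifolds

### 2.1 Notations

Let $\mathcal M$ be a closed (compact, without boundary) connected smooth manifold of dimension $m\ge2$. Let $g$ be a $C^\infty$ Riemannian metric with distance $d$. For $p=(u,r)\in\mathcal M\times[0,\infty)$, put

$$f_x(p)=d(u,x)-r,\qquad B_p=\bar B(u,r)=\{x:f_x(p)\le0\},\qquad S_p=\{x:f_x(p)=0\}.$$

Let $X_1,X_2,\dots$ be i.i.d. with Borel law $\mu$, and let $\mu_n$ be the empirical measure. A *bracket* $[L,U]$ consists of the sets between two Borel sets $L\subset U$, and its size is $\mu(U\setminus L)$. We write $N_{[\,]}(\varepsilon)$ for the least number of brackets of size at most $\varepsilon$ that cover all closed balls.

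### 2.2 MDF and EMDF

The MDF and the EMDF are

$$F^M_\mu(u,v)=\mu\big(\bar B(u,d(u,v))\big),\qquad F^M_{\mu,n}(u,v)=\mu_n\big(\bar B(u,d(u,v))\big).$$

Every closed ball has this form, so the uniform error is

$$\Delta_n=\sup_{u,v}|F^M_{\mu,n}(u,v)-F^M_\mu(u,v)|=\sup_p|\mu_n(B_p)-\mu(B_p)|.$$

The EMDF has the *Glivenko–Cantelli property* if $\Delta_n\to0$ almost surely. It has the *Donsker property* if $\sqrt n(F^M_{\mu,n}-F^M_\mu)$ converges weakly in $\ell^\infty(\mathcal M\times\mathcal M)$ to the $\mu$-Brownian bridge indexed by balls.

## 3 Theoretical analysis of EMDF

### 3.1 Convergence under an arbitrary smooth metric

The sets that matter generalize circles of latitude.

**Definition 1.** A *parallel* is a set
$$\{\exp_u(r\theta):\theta\in T_u\mathcal M,\ g_u(\theta,\theta)=1,\ g_u(\theta,w)=t\},$$
where $u\in\mathcal M$, $r>0$, $0\ne w\in T_u\mathcal M$ and $t\in\mathbb R$.

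**Theorem 1 (The Glivenko–Cantelli property of EMDF).** *If the non-atomic part of $\mu$ gives zero mass to every parallel, then $\Delta_n\to0$ almost surely.*

Parallels have finite $(m-2)$-dimensional Hausdorff measure. On a surface they have at most two points, so Theorem 1 covers every measure, as the graph results cited above would suggest. A quantitative form of the hypothesis gives much more.

**Theorem 2 (The Donsker property of EMDF).** *Suppose that*
$$\mu(\bar B(x,\rho))\le A\rho^s\quad\text{for all }x\in\mathcal M,\ \rho>0,\tag{1}$$
*with $s>m-2$. Then $N_{[\,]}(\varepsilon)\le C\varepsilon^{-b}$ for $0<\varepsilon<1$, the EMDF has the Donsker property, and*
$$P(\sqrt n\,\Delta_n>C+t)\le e^{-2t^2}\quad\text{for all }n\ge1,\ t>0.$$
*Here $b$ depends only on $(m,s)$, and $C$ only on $(\mathcal M,g,A,s)$.*

For $s>m-1$, thin shells around spheres have small mass, and the usual bracketing argument applies. The content of Theorem 2 is the range $m-2<s\le m-1$, in which a single sphere may carry all the mass. This range includes every measure with a bounded density on a compact $C^1$ hypersurface.

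### 3.2 Failure at codimension two

**Theorem 3 (Failure of uniform convergence).** *Let $m\ge3$. There are a smooth metric $g$ on $\mathcal M$ and a smoothly embedded $(m-2)$-sphere $\Sigma$, with uniform law $\sigma$ satisfying (1) for $s=m-2$, such that the following hold.*

*(a) Closed balls shatter every finite subset of $\Sigma$.*

*(b) If $\mu=\sigma$, then almost surely $\Delta_n=1$ for every $n$.*

*(c) Let $\mu=(1-\alpha)\sigma+\alpha\,\mathrm{vol}$, where $0<\alpha<1/2$ and $\mathrm{vol}$ is normalized volume. Then almost surely*
$$\liminf_{n}\ \operatorname*{ess\,sup}_{\mu\otimes\mu}|F^M_{\mu,n}-F^M_\mu|\ge1-2\alpha.$$

*If $\mathcal M$ is the standard sphere, $g$ can be taken conformal and arbitrarily $C^\infty$-close to the round metric.*

Thus the directionally limited condition, which yields the correspondence theorem of Wang et al. (2024), does not yield uniform consistency. Part (c) shows that it does not help to restrict the centers to the support, or to discard a null set of pairs $(u,v)$.

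### 3.3 Convergence under a generic smooth metric

Give the space of smooth metrics on $\mathcal M$ the $C^\infty$ topology. It is a Baire space.

**Theorem 4 (The generic Glivenko–Cantelli property).** *There is a residual set of smooth metrics on $\mathcal M$ such that, for each of them and every Borel probability measure $\mu$, we have $\Delta_n\to0$ almost surely.*

**Remark 1.** The residual set does not depend on $\mu$. Theorem 4 does not follow from the density of analytic metrics, because Theorem 3 shows that an analytic metric can be a limit of metrics for which the conclusion fails.

## 4 MDF based homogeneity test

Take independent samples of size $n$ from $\mu$ and $\nu$. The Kolmogorov–Smirnov statistic associated with the MDF is
$$T_n=\sup_{u,v}|F^M_{\mu,n}(u,v)-F^M_{\nu,n}(u,v)|.$$
Let $T_n^*$ be its value after a uniformly random relabeling of the pooled sample. The permutation $p$-value is $P(T_n^*\ge T_n\mid\text{data})$.

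**Corollary 1.** *Let $\mu\ne\nu$.*

*(a) If both measures satisfy the hypothesis of Theorem 1, or if $g$ belongs to the residual set of Theorem 4, then the $p$-value tends to zero in probability.*

*(b) For the metric of Theorem 3 and any non-atomic $\mu,\nu$ on $\Sigma$, the $p$-value is almost surely one for every $n$.*

Part (b) concerns the supremum over all centers. It does not affect the tests of Wang et al. (2024), which evaluate the EMDF only at sample points and are covered by their Corollary 3. That restriction is therefore essential for consistency, even on a nearly round three-dimensional sphere.

## 5 Conclusion and Discussion

On a closed Riemannian manifold the MDF always identifies the measure, but uniform estimation depends on both the measure and the metric. In dimension $m\ge3$, condition (1) guarantees uniform convergence for all smooth metrics exactly when $s>m-2$, and it then gives the parametric rate. For a generic metric, consistency needs no condition on the measure.

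We do not know whether a generic metric also gives the Donsker property for every measure. Noncompact manifolds, where centers can escape to infinity, are not treated here.

## Supplementary Material: technical proofs

### S1 Preliminaries

We use a finite atlas of convex coordinate domains, each relatively compact in a larger chart. In coordinates, $|\cdot|$ is the Euclidean norm. Constants $c,C>0$ may change from line to line. Let $\Theta(u,x)$ be the set of initial unit velocities of minimizing geodesics from $u$ to $x$.

We need the standard semiconcavity of distance. If $0<a\le1$, $d(u,x)\ge a$ and $\theta\in\Theta(u,x)$, then
$$d(u+w,x)\le d(u,x)-g_u(\theta,w)+C_0|w|^2/a.\tag{2}$$
Indeed, take $y$ on the geodesic at distance $ca$ from $u$, and use $d(u+w,x)\le d(u+w,y)+d(y,x)$. When $|w|/a$ is small, the Hessian of $d(\cdot,y)$ is $O(1/a)$ along the segment. Otherwise (2) follows from the Lipschitz property of $d$.

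By (2), $d(\cdot,x)-C_0|\cdot|^2/a$ is concave on every convex coordinate set where $d(\cdot,x)\ge a$. Apply (2) at both ends of a short segment, and recall that limits of minimizing geodesics are minimizing. This gives the first variation formula
$$\lim_{\tau\downarrow0,\ w'\to w}\frac{d(u+\tau w',x)-d(u,x)}\tau=-\max_{\theta\in\Theta(u,x)}g_u(\theta,w),\qquad x\ne u.\tag{3}$$

In Theorems 1 and 4 we may assume that $\mu$ is non-atomic. On the set of atoms, $\mu_n\to\mu$ in total variation almost surely. The remaining observations form an i.i.d. sample from the normalized non-atomic part.

**Lemma 1.** *Let $\mu$ be non-atomic. Suppose that for every $\varepsilon>0$, every $p=(u,r)$ with $r>0$ has a neighborhood $V$ such that*
$$\limsup_n\sup_{p'\in V}|(\mu_n-\mu)(B_{p'}\cap S_p)|\le\varepsilon\quad\text{a.s.}$$
*Then $\Delta_n\to0$ almost surely.*

*Proof.* The hypothesis also holds for $r=0$, since then $\mu(S_p)=0$. Choose $\delta>0$ with $\mu\{x:0<|f_x(p)|<\delta\}\le\varepsilon$. For $p'$ near $p$, the set $B_{p'}\setminus S_p$ lies between $\{x:f_x(p)\le-\delta\}$ and $\{x:f_x(p)<\delta\}\setminus S_p$. By the strong law, the limiting error near $p$ is at most $2\varepsilon$. Finitely many such neighborhoods cover $\mathcal M\times[0,\operatorname{diam}\mathcal M]$. ∎

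### S2 Proof of Theorem 1

Fix $p=(u,r)$ with $r>0$ and a unit vector $e=(w,t)\in\mathbb R^{m+1}$. Consider the balls $B_{p+\tau e'}$ with $0<\tau<1/k$ and $|e'-e|<1/k$. Let $L_k$ be the set of points of $S_p$ lying in all of them, and $U_k$ the set lying in at least one. These sets are closed and $\sigma$-compact, respectively.

For $x\in S_p$, formula (3) shows that
$$f_x(p+\tau e')/\tau\to-\max_{\theta\in\Theta(u,x)}g_u(\theta,w)-t\qquad(\tau\downarrow0,\ e'\to e).$$
The limit is nonzero outside one parallel. Hence $U_k\setminus L_k$ decreases to a null set, and $\mu(U_k\setminus L_k)\le\varepsilon$ for some $k=k(e)$.

By compactness of the unit sphere, finitely many of these brackets cover $B_{p'}\cap S_p$ for all $p'\ne p$ near $p$. The strong law and Lemma 1 finish the proof. ∎

### S3 Proof of Theorem 2

The idea is that three well-separated shells have little mass in common. Heavy shells therefore cluster around a few parameters, and concavity handles all scales around each of these parameters at once.

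Lowering $s$ if necessary, assume that $\kappa=s-m+2\in(0,1]$. By (1), a set covered by $K\lambda^{2-m}$ sets of diameter $O(\lambda)$ has outer measure $O(K\lambda^\kappa)$. For small $\gamma>0$, put
$$\rho=\gamma^{(4m+1)/\kappa}\le\gamma^9,\qquad\varepsilon=\gamma^{\kappa/7}.$$

Balls of radius at most $2\gamma$ are covered by $C\gamma^{-m}$ brackets $[\emptyset,\bar B(x,3\gamma)]$, each of size at most $\varepsilon$. Cover the remaining parameters, with $r\le\operatorname{diam}\mathcal M$, by $C\rho^{-m-1}$ closed coordinate cubes of diameter at most $\rho$ on which $r\ge2\gamma$. We arrange that the $\rho$-neighborhood of each cube stays in its chart.

Fix one cube $Q$, and define
$$S(p,\delta)=\{x:|f_x(p)|\le\delta\},\qquad T=\bigcup_{p\in Q}S(p,\rho).$$
The set $T$ is compact, and $B_p\setminus T$ does not depend on $p\in Q$. For $x\in T$, we have $d(u,x)\ge\gamma$ throughout the $\rho$-neighborhood of $Q$.

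**Lemma 2.** *Let $p_1,p_2,p_3\in Q$ be distinct, and suppose that $\max(\delta_i,\delta_j)\le\gamma|p_i-p_j|$ for $i\ne j$. Then*
$$\mu\Big(\bigcap_{i=1}^3S(p_i,\delta_i)\Big)\le C\gamma^{\kappa/2}.$$

*Proof.* Write $p_i=(u_i,r_i)$. For each $x$ in the intersection, choose $\xi_i\in\Theta(x,u_i)$, and let $\theta_i\in\Theta(u_i,x)$ belong to the reversed geodesic. Three unit vectors cannot be pairwise almost opposite. So some pair, say $(1,2)$, satisfies one of
$$\text{(a)}\ \ \|\xi_1-\xi_2\|_g\le\gamma,\qquad\text{(b)}\ \ \|\xi_1-\xi_2\|_g>\gamma\ \text{ and }\ \|\xi_1+\xi_2\|_g>\gamma.$$
We bound the outer measure of the points of each type.

*Type (a).* The lengths of the two geodesics differ by at most $C\rho$. The geodesic flow is Lipschitz on bounded time intervals, so the coordinate covectors $g_{u_i}(\theta_i,\cdot)$, $i=1,2$, differ by at most $C\gamma$. Write $p_2-p_1=\tau(w,t)$ with $|(w,t)|=1$ and $0<\tau\le\rho$. Applying (2) at $u_1$ and at $u_2$ gives
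$$|d(u_2,x)-d(u_1,x)+\tau g_{u_1}(\theta_1,w)|\le C\gamma\tau.$$
Membership in both shells gives $|d(u_2,x)-d(u_1,x)-\tau t|\le2\gamma\tau$. Therefore
$$|g_{u_1}(\theta_1,w)+t|\le C\gamma.$$
If any unit vector satisfies this inequality, then $|w|\ge c$. Thus $\theta_1$ lies in a spherical zone of height $O(\gamma)$, which is covered by $C\gamma^{(2-m)/2}$ sets of diameter $\sqrt\gamma$. The point $x$ is within $\delta_1\le\gamma$ of $\exp_{u_1}(r_1\theta_1)$, and this map is uniformly Lipschitz in $\theta_1$. So type (a) has mass at most $C\gamma^{\kappa/2}$.

*Type (b).* We use a quantitative form of the usual rectifiability argument for singular sets of convex functions (Alberti et al., 1992). Sort the points by chart, by position to accuracy $c\gamma^2$, and by the two covectors $g_x(\xi_i,\cdot)$ to accuracy $c\gamma$. There are at most $C\gamma^{-4m}$ classes.

Let $\alpha_1,\alpha_2$ be the covectors of one member of a class. For $x,y$ in that class, (2) applied at $x$ and at $y$ gives
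$$|\alpha_i(y-x)|\le2\gamma\rho+C_1c\gamma|y-x|,\qquad i=1,2,$$
where $C_1$ does not depend on $c$. Let $\pi$ be the orthogonal projection onto the $(m-2)$-dimensional space $\ker\alpha_1\cap\ker\alpha_2$. Condition (b) implies
$$|v-\pi v|\le C\gamma^{-1}\max_i|\alpha_i(v)|.$$
For a small enough constant $c$, it follows that $|y-x|\le2|\pi(y-x)|+C\rho$. Each class is therefore covered by $C\rho^{2-m}$ sets of diameter $C\rho$. So type (b) has mass at most $C\gamma^{-4m}\rho^\kappa=C\gamma$. ∎

**Lemma 3.** *For small $\gamma$, there is a nonempty set $\mathcal A\subset Q$ of at most $4/\varepsilon$ points such that*
$$\mu(S(p,\delta))<\varepsilon\quad\text{whenever }p\in Q\text{ and }0\le\delta<\gamma\operatorname{dist}(p,\mathcal A).$$

*Proof.* The function $h(p)=\min\{\delta\ge0:\mu(S(p,\delta))\ge\varepsilon\}$ is Lipschitz, because the functions $f_x$ are uniformly Lipschitz. Fix $\lambda>0$. Let $p_1$ minimize $h$ on $Q$. Given $p_1,\dots,p_k$, let $p_{k+1}$ minimize $h$ on the compact set
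$$\{p\in Q:h(p)+\lambda\le\gamma|p-p_i|\text{ for all }i\le k\},$$
and stop if this set is empty. The points are distinct and $h(p_i)$ is nondecreasing. Hence Lemma 2 applies to any three of the shells $S(p_i,h(p_i))$.

Suppose that $k\ge4/\varepsilon$ points have been chosen, and let $n(x)$ count the shells containing $x$. Then $\int n\,d\mu\ge k\varepsilon$. Jensen's inequality gives
$$(k\varepsilon/2)^3\le\int(n-2)_+^3\,d\mu\le\int n(n-1)(n-2)\,d\mu\le Ck^3\gamma^{\kappa/2}.$$
This is false for small $\gamma$, since $\varepsilon^3=\gamma^{3\kappa/7}$.

The process thus stops at a set $\mathcal A_\lambda$ of fewer than $4/\varepsilon$ points, and $h(p)+\lambda>\gamma\operatorname{dist}(p,\mathcal A_\lambda)$ on $Q$. Let $\mathcal A$ be a Hausdorff limit along a sequence $\lambda\downarrow0$. Then $h(p)\ge\gamma\operatorname{dist}(p,\mathcal A)$, as required. ∎

*Construction of the brackets.* Each point of $\mathcal A$ receives its own bracket. For $p\in Q\setminus\mathcal A$, let $a$ be a nearest point of $\mathcal A$, and put $\tau=|p-a|$. From a fixed $\gamma^2$-net of the unit sphere, of size $C\gamma^{-2m}$, choose $e$ within $\gamma^2$ of $(p-a)/\tau$. For $x\in T$, the function
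$$\phi_x(t)=f_x(a+te)-C_0t^2/\gamma,\qquad0\le t\le\rho,$$
is concave. Moreover,
$$|f_x(p)-\phi_x(\tau)|\le C\gamma^2\tau+C_0\rho\tau/\gamma\le\gamma\tau/3.$$
Put $O^\pm(t)=\{x\in T:\phi_x(t)\pm\gamma t/3>0\}$. Then
$$O^-(\tau)\subset T\setminus B_p\subset O^+(\tau),\qquad O^+(\tau)\setminus O^-(\tau)\subset S(p,2\gamma\tau/3).\tag{4}$$
By Lemma 3, the last set has mass less than $\varepsilon$.

Fix $a$, $e$ and a sign. By concavity, $\{t:x\in O^\pm(t)\}$ is an interval for every $x$. Hence
$$O^\pm(t)=\Big(\bigcup_{t'\le t}O^\pm(t')\Big)\cap\Big(\bigcup_{t'\ge t}O^\pm(t')\Big).$$
Both factors are monotone families of relatively open subsets of $T$. A monotone family is covered by $2/\varepsilon$ brackets of size at most $\varepsilon$: group its members by mass, and take the intersection and union of each group. So each family $O^\pm(\cdot)$ is covered by $4/\varepsilon^2$ brackets of size at most $2\varepsilon$.

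By (4), the lower end of a bracket for $O^-(\tau)$ and the upper end of a bracket for $O^+(\tau)$ form a bracket for $T\setminus B_p$ of size at most $5\varepsilon$. This gives a bracket of the same size for $B_p$. Summing over $Q$, $a$ and $e$,
$$N_{[\,]}(5\varepsilon)\le C\rho^{-m-1}\gamma^{-2m}\varepsilon^{-5},$$
which is polynomial in $1/\varepsilon$.

The $L^2$ bracketing integral is therefore finite. This implies the Donsker property and $E\Delta_n\le C/\sqrt n$ (van der Vaart, 1998, Theorem 19.5 and Corollary 19.35). Changing one observation changes $\Delta_n$ by at most $1/n$, so the bounded differences inequality gives the tail bound. ∎

### S4 Proof of Theorem 3

As in the convex-body example of Naszódi and Taschuk (2010), we encode a different subset in each of infinitely many layers.

Choose a metric $g_0$ and a chart in which $g_0$ is rotation invariant on the closed unit ball, and in which the line segment is the unique minimizing geodesic between any two points of that ball. On any $\mathcal M$, it suffices to make $g_0$ Euclidean on a coordinate ball of radius 3. On the sphere, take the round metric in a gnomonic chart.

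Let
$$D=\{x:|x|\le1,\ x_m=0\},\qquad\Sigma=\{x:|x|=1,\ x_m=0\},\qquad u_k=(0,\dots,0,1/k).$$
All points of $\Sigma$ have the same $g_0$-distance $r_k$ from $u_k$. Let $E_1,E_2,\dots$ enumerate the finite unions of closed caps of $\Sigma$ with rational radii and centers in a countable dense set. The set
$$Z=D\cup\bigcup_k\bigcup_{x\in E_k}[u_k,x]$$
is closed. Choose a smooth $\psi\ge0$ on $\mathcal M$ with zero set exactly $Z$, and put $g=(1+\lambda\psi)g_0$ for any $\lambda>0$. We claim that
$$\bar B(u_k,r_k)\cap\Sigma=E_k.\tag{5}$$

If $x\in E_k$, the segment $[u_k,x]$ still has length $r_k$. Now let $x\in\Sigma\setminus E_k$. Since $g\ge g_0$, a path from $u_k$ to $x$ of $g$-length at most $r_k$ must be that segment. A point $(1-t)x+tu_k$ with $0<t<1$ determines $t$, $x$ and $k$. So the interior of the segment avoids $Z$, and its $g$-length exceeds $r_k$. This proves (5).

Given disjoint finite subsets of $\Sigma$ and $\varepsilon>0$, some $E_k$ contains the first, avoids the second, and has $\sigma(E_k)<\varepsilon$. Here $m\ge3$ ensures that $\sigma$ is non-atomic. This proves (a) and (b).

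For (c), choose $E_k$ containing the observations in $\Sigma$, with $\sigma(E_k)<\varepsilon<1/4$. Choose $\delta>0$ such that $\mu(\bar B(u_k,r_k+3\delta))\le\alpha+2\varepsilon<1$. The conditions
$$d(u,u_k)<\delta,\qquad r_k+\delta<d(u,v)<r_k+2\delta$$
define a nonempty open set of pairs, which has positive $\mu\otimes\mu$-measure. On this set,
$$F^M_{\mu,n}-F^M_\mu\ge\mu_n(\Sigma)-\alpha-2\varepsilon.$$
Since $\mu_n(\Sigma)\to1-\alpha$, part (c) follows. Finally, $g\to g_0$ in $C^\infty$ as $\lambda\downarrow0$. ∎

### S5 Proof of Theorem 4

We combine perturbations of the metric along geodesics, as in Buchner (1977) and Wall (1977), with the infinite-codimension argument of Tougeron (1972). Le Gal (2010) proves a related tameness result for generic smooth functions. Distance functions need a separate argument because they satisfy the eikonal equation and are singular on cut loci.

Put $N=m+3$. A *star* consists of $N$ distinct minimizing geodesics $\Gamma_1,\dots,\Gamma_N$ with a common starting point $u$ and a common length $r>0$. Let $x_i$ be the endpoint of $\Gamma_i$. Choose a small hypersurface $H_i$ transversal to $\Gamma_i$ at an interior point $y_i$, and write its points as $y_i+\eta_i$ with $\eta_i\in\mathbb R^{m-1}$. For $z=(w,t)\in\mathbb R^{m+1}$, put
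$$E_i(z,\eta_i)=d(u+w,y_i+\eta_i)+d(y_i+\eta_i,x_i)-r-t.$$
The point $y_i$ is not in the cut locus of $u$ or of $x_i$. So $E_i$ is smooth near the origin, where $E_i$ and $\nabla_{\eta_i}E_i$ vanish.

Call the star *tame* if, for some choice of the $H_i$ and some $c,k>0$,
$$\sum_{i=1}^N\big(|E_i|+|\nabla_{\eta_i}E_i|\big)\ge c\,|(z,\eta_1,\dots,\eta_N)|^k\tag{6}$$
near the origin. This condition does not depend on the coordinates. Theorem 4 follows from the next two lemmas.

**Lemma 4.** *If every star of $g$ is tame, then $\Delta_n\to0$ almost surely for every $\mu$.*

*Proof.* We verify the hypothesis of Lemma 1. Let $\mu$ be non-atomic, and fix $\varepsilon>0$ and $p=(u,r)$ with $\mu(S_p)>0$. Since $S_p$ is infinite, every minimizing geodesic from $u$ to a point of $S_p$ belongs to a star.

We always have $E_i(z,\eta_i)\ge f_{x_i}(p+z)$. A minimizing geodesic from $u+w$ to $x_i$ that is close to $\Gamma_i$ crosses $H_i$ at a small $\eta_i$. At this crossing,
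$$E_i=f_{x_i}(p+z),\qquad\nabla_{\eta_i}E_i=0.\tag{7}$$
Apply (6) with $z=0$ and all other $\eta_j=0$. It shows that $\Gamma_i$ is isolated among the minimizing geodesics from $u$ to $x_i$. By compactness, $\Theta(u,x)$ is finite for each $x\in S_p$. For small $w$, every minimizing geodesic from $u+w$ to $x$ is close to one of these finitely many geodesics.

*Step 1: thin shells have small mass.* Let $x_1,\dots,x_N\in S_p$ be distinct. They are the endpoints of finitely many stars at $u$. By (6) and (7), there is an integer $K$ such that
$$\max_i|f_{x_i}(p+z)|>2|z|^K\quad\text{for }0<|z|\le1/K.$$
The Borel sets of tuples with this property increase with $K$, and almost every tuple has distinct entries. Fix $K$ so that the other tuples in $S_p^N$ have $\mu^{\otimes N}$-measure at most $\varepsilon^N$. Then
$$\mu\{x\in S_p:|f_x(p+z)|\le2|z|^K\}\le\varepsilon\quad\text{for }0<|z|\le1/K.\tag{8}$$

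*Step 2: semialgebraic approximation.* Fix $x\in S_p$. Let $E^{(1)},\dots,E^{(J)}$ be the functions attached to its minimizing geodesics from $u$, each taken from a tame star. Let the integer $k$ be a common exponent in (6). At a crossing (7),
$$|E^{(j)}(0,\eta)|+|\nabla_\eta E^{(j)}(0,\eta)|\le C|z|,$$
so (6) gives $|\eta|^k\le C|z|$. With $l=k+1$ and $z$ small, it follows that
$$f_x(p+z)=\min_{j\le J}\ \min_{|\eta|^l\le|z|}E^{(j)}(z,\eta).$$
Replace each $E^{(j)}$ by its Taylor polynomial of degree $lK$. Denote the resulting minimum by $P_\beta(z)$, where $\beta$ is the vector of coefficients. Then
$$|f_x(p+z)-P_\beta(z)|\le|z|^K\quad\text{for all small }z.\tag{9}$$

*Step 3: uniform convergence.* For fixed $J$ and $l$, the function $P_\beta(z)$ is continuous in $\beta$ and semialgebraic in $(\beta,z)$. For each large integer $L$, consider the pairs $(x,\beta)$ with $|\beta|\le L$ for which (9) holds on $|z|\le1/L$. They form a compact set. On its projection to $S_p$, the lexicographically least $\beta$ is a Borel selection $\beta(x)$.

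These countably many projections cover $S_p$. Choose finitely many whose union $G$ satisfies $\mu(S_p\setminus G)\le\varepsilon$, and make them disjoint. For small $z\ne0$, the set $B_{p+z}\cap G$ lies between the two sets
$$\{x\in G:P_{\beta(x)}(z)\le\pm|z|^K\}.$$
By (8) and (9), their difference has mass at most $\varepsilon$.

Semialgebraic families have finite VC dimension (van den Dries, 1998, Chapter 5), and jointly Borel VC families satisfy the uniform strong law (Dudley, 1999). Applying this on each piece of $G$ bounds the limiting error in Lemma 1 by $2\varepsilon$. ∎

**Lemma 5.** *For a residual set of smooth metrics, every star is tame.*

*Proof.* The pairs consisting of a metric and one of its stars form a second countable space. So it suffices to find a neighborhood of each pair such that the metrics having a non-tame star in that neighborhood form a nowhere dense set.

*Step 1: localization.* Fix a metric $g_0$ and a star. Choose a small coordinate ball $W$ about its center, with closure inside a chart. Take the $y_i$ so close to the center that the initial segments lie in $W$, and take the $H_i$ flat in these coordinates. The midpoint of $\Gamma_i$ lies on no other $\Gamma_j$, because the geodesics are minimizing. Choose a small open ball $W_i$ about this midpoint, whose closure avoids $\overline W$ and the other geodesics.

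Write
$$\upsilon=(u,y_1,\dots,y_N)\in Y=W\times\prod_iH_i,\qquad\zeta=(\upsilon,x_1,\dots,x_N)\in\mathcal Z=Y\times\mathcal M^N.$$
Having a unique, nonconjugate minimizing geodesic is an open condition on the metric and two distinct endpoints. Under this condition the distance is smooth in the endpoints and in smooth parameters of the metric, and its derivatives vary continuously with the metric.

Hence there are an open neighborhood $\mathcal V$ of $g_0$ and a compact neighborhood $\mathcal K$ of the given $\zeta$ with the following properties, for all $g\in\mathcal V$ and all $\zeta$ near $\mathcal K$:

- The minimizing geodesics $[u,y_i]$ and $[y_i,x_i]$ are unique, nonconjugate and transversal to $H_i$.
- The geodesics $[u,y_i]$ lie in $W$ and have distinct initial velocities $\theta_i$.
- The geodesic $[y_i,x_i]$ meets $W_i$ and avoids $W_j$ for $j\ne i$.

Every nearby star of a nearby metric determines a point of $\mathcal K$ through its crossings of the $H_i$.

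*Step 2: an open condition implying tameness.* For an $N$-tuple $h$ of power series in $m-1$ variables without constant terms, put
$$\tilde E_i=d(u+w,y_i+\eta_i)-d(u,y_i)+h_i(\eta_i)-t.$$
Let $\mathcal R$ be the ring of complex formal power series in $(z,\eta_1,\dots,\eta_N)$, with maximal ideal $\mathfrak m$. Let $I$ be generated by the $\tilde E_i$ and the components of $\nabla_{\eta_i}\tilde E_i-\nabla_{\eta_i}\tilde E_i(0)$. Call $(\upsilon,h)$ *$k$-degenerate* if
$$\dim\mathcal R/(I+\mathfrak m^k)\ge k.$$
This depends on $h$ only through its $k$-jet. It is expressed by the vanishing of minors that are polynomial in the Taylor coefficients of the $\tilde E_i$.

If the pair is not $k$-degenerate, then $I+\mathfrak m^j=I+\mathfrak m^{j+1}$ for some $j<k$. Nakayama's lemma gives $\mathfrak m^j\subset I$, so the pair is not $l$-degenerate for any $l\ge k$. Conversely, if $\dim\mathcal R/I<\infty$, the pair is not $k$-degenerate for large $k$.

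The geometric choice of $h$ is
$$h_i^{g,\zeta}(\eta)=d(y_i+\eta,x_i)-d(y_i,x_i).$$
For a star, this gives $\tilde E_i=E_i$. Nakayama's lemma applies equally in the ring of smooth germs, where $\mathfrak m^j\subset I$ implies (6).

Let $\mathcal O$ be the set of $g\in\mathcal V$ for which there is a $k$ such that no pair $(\upsilon,h^{g,\zeta})$ with $\zeta\in\mathcal K$ is $k$-degenerate. This set is open by compactness of $\mathcal K$. It remains to show that it is dense in $\mathcal V$.

Take $g\in\mathcal V$. By polynomial approximation and a cutoff, we may assume that $g$ is real analytic on $W$. Then $d(u,y_i)$ is analytic. Let $J_k$ be the space of complex $k$-jets of $h$. After a local complexification of $Y$, the $k$-degenerate pairs form an analytic set $V_k\subset Y\times J_k$ with algebraic fibers $V_k(\upsilon)$.

*Step 3: for each real $\upsilon$ arising from $\mathcal K$, the codimension of $V_k(\upsilon)$ tends to infinity.* We first show that every $k$-jet has an extension with $\dim\mathcal R/I<\infty$. Represent the jet by polynomials $h_i$. Add to each a polynomial $q_i$ with terms of degrees $k+1$ and $k+2$. Consider the common complex zeros of the generators of $I$ near the origin. Each index $i$ contributes $m$ equations.

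If $\eta_i\ne0$, these are $m$ independent affine conditions on $q_i$. Indeed, take a linear form $\ell$ with $\ell(\eta_i)=1$. Products of $\ell^{k+1}$ with affine functions then have arbitrary value and gradient at $\eta_i$.

If $\eta_i=0$, the equations do not involve $q_i$. They read
$$t=d(u+w,y_i)-d(u,y_i),\qquad\nabla_{\eta_i}d(u+w,y_i)=\nabla_{\eta_i}d(u,y_i).$$
By nonconjugacy and transversality, the linearization of the second equation has kernel $\mathbb C\theta_i$. So the linearized system has kernel $\mathbb C(\theta_i,-1)$. These lines are distinct for distinct $i$. Hence, in a neighborhood of the origin that does not depend on $q$, a zero with two vanishing $\eta_i$ has $z=0$.

Now consider a zero other than the origin, and let $a$ be the number of nonzero $\eta_i$. It imposes $am$ independent conditions on $q$.

- If $a\ge N-1=m+2$, the zero has $m+1+a(m-1)<am$ free coordinates.
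- If $a\le N-2$, then $z=0$ and $a\ge1$. The zero has $a(m-1)<am$ free coordinates.

In either case, the $q$ admitting such a zero lie in the image of a manifold of smaller dimension. So the origin is an isolated zero for almost every $q$. The analytic Nullstellensatz then gives $\dim\mathcal R/I<\infty$.

For $l\ge k$, the set $V_l(\upsilon)$ lies in the preimage of $V_k(\upsilon)$. The preimage of each of the finitely many irreducible components of $V_k(\upsilon)$ is irreducible. By the extension property, none of these preimages is contained in $V_l(\upsilon)$ when $l$ is large. The codimension therefore increases by at least one, and iteration proves the claim.

*Step 4: perturbation.* For a complex analytic set, the local dimension is at most the dimension of the base plus that of the fiber. By Step 3, each $\zeta\in\mathcal K$ thus has a $k$ for which $V_k$ has codimension greater than $\dim\mathcal Z$ near $(\upsilon,j^kh^{g,\zeta})$. This persists for nearby $\zeta$ and larger $k$, so one $k$ works on all of $\mathcal K$. Near these points, the real points of $V_k$ form a countable union of real submanifolds of codimension greater than $\dim\mathcal Z$.

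Perturb the metric to
$$g_\omega=\exp\Big(2\sum_a\omega_a\varphi_a\Big)g,$$
where each of the finitely many functions $\varphi_a$ is supported in some $W_i$. For small $\omega$, the distances $d(u,y_i)$ are unchanged, and hence so is $V_k$. The derivative of $d(y,x_i)$ in the direction $\varphi$ is $\int_{[y,x_i]}\varphi$.

By transversality, the point $y\in H_i$ near $y_i$ is a local angular coordinate in polar coordinates about $x_i$. Take $\varphi$ to be a function of this coordinate times a radial bump, with support in $W_i$. The integral can then be any prescribed smooth germ on $H_i$ at $y_i$, and the other indices are unaffected. By compactness, finitely many $\varphi_a$ make
$$(\zeta,\omega)\mapsto(\upsilon,j^kh^{g_\omega,\zeta})$$
a submersion into the real jet space near $\mathcal K\times\{0\}$.

The preimage of $V_k$ is then a countable union of submanifolds of codimension greater than $\dim\mathcal Z$. Its projection to the $\omega$-space is null. Thus $g_\omega\in\mathcal O$ for almost every small $\omega$, and $\mathcal O$ is dense in $\mathcal V$. ∎

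### S6 Proof of Corollary 1

(a) By Theorem 1 or Theorem 4, $T_n\to\sup|F^M_\mu-F^M_\nu|$ almost surely. The limit is positive, because two probability measures on a closed Riemannian manifold with the same MDF coincide (Wang et al., 2024, Theorem 1).

Conditionally on the relabeling, each permuted group consists of independent i.i.d. samples from $\mu$ and from $\nu$. Their proportions tend to $1/2$ in probability. So both permuted EMDFs converge uniformly in probability to the MDF of $(\mu+\nu)/2$. Hence $T_n^*\to0$ in probability, and the expected $p$-value tends to zero.

(b) The pooled observations are almost surely distinct. By Theorem 3(a), for every relabeling some ball contains one group and avoids the other. Thus $T_n^*=T_n=1$. ∎
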